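# Self-Synchronization in Gossip-Based Distributed Particle Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed particle filters that fuse weights by gossip rely on every node holding the same particles. This requires exact agreement on the weights, which a bounded number of rounds over unreliable links cannot guarantee. We study a filter that does without it. The nodes resample by shared rejection sampling and redraw r of their N particles from a fixed law, at no cost in communication. We assume uniformly mixing dynamics, likelihoods bounded above and below, observations generated by the model, and a mean relative log-likelihood error δ. For a suitable r, the L₁ error at every node is O(N^{-1/2} + δ^{1/2}), uniformly in time. If disagreements are exponentially detectable from the observations, a bounded r suffices and the error is O(N^{-1/2} + δ log(1/δ)), even when the dynamics never bring two particles together. We also give dimension-dependent rates for random walks on a torus. A two-node example shows that, for this filter, the logarithm cannot be removed and the bounds fail for some observation sequences.**

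***Index Terms*—Consensus, correlated sampling, distributed nonlinear filtering, Feynman-Kac models, gossip algorithms, stability.**

## I. Introduction

One way to run a particle filter on a sensor network is to give every node a copy of it, driven by a common random seed [3]–[5]. Each node evaluates its own log-likelihood at the particles, and gossip adds these values across the network. The sum is meaningful only if the $k$-th particle is the same state at every node. Averaging is therefore followed by max-gossip, which makes the weights identical.

Datta Gupta, Coates and Rabbat [1] analyzed such synchronized filters. For $N$ particles and a relative log-likelihood error $\delta$, they proved a time-uniform $L_p$ bound of order $N^{-1/2}+\delta$, together with an exponential inequality.

Synchronization is a strong premise over an infinite horizon. Suppose that a node is cut off in each round, independently, with a fixed positive probability. If the number of rounds per time step is bounded, there will almost surely be a step at which it hears nothing. It may then resample differently from the other nodes, after which the network adds log-likelihoods evaluated at different states. Does the filter recover?

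We show that it does, after two local changes, and that the observations can drive the recovery. A particle on which the nodes disagree represents a false hypothesis, namely that different sensors observe different targets. Gossip computes approximately the likelihood of that hypothesis. When the data come from the model, the likelihood ratio of a false hypothesis has mean at most one, and it decays if the hypothesis can be tested. Resampling then removes disagreements.

Our contributions are time-uniform bounds on the fraction of desynchronized particles and on the error at each node, and lower bounds showing what the loss of exact agreement costs. The upper bounds hold at finite $N$ and allow occasional complete failures of the gossip step. They assume mixing dynamics, bounded likelihoods and a correctly specified model. To our knowledge, they are the first time-uniform guarantees for this class of filters without exact agreement.

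### A. Paper Organization

Section II describes the algorithm and Section III states the upper bounds. Section IV converts them into numbers of gossip rounds, and Section V proves them. Section VI gives the lower bounds. Sections VII and VIII discuss related work and conclude.

### B. Notation

We write $\mu(h)=\int h\,d\mu$ and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Conditional expectation given the entire observation sequence is denoted by $\mathbb E_Y$. The positive constants $C$ and $c$ may change from line to line. They depend on the number of nodes, on $p$, and on the conditions in force, but never on time, $N$, $r$ or $\delta$. Constants with subscripts are fixed.

## II. Background and Problem Formulation

### A. The Filtering Problem and a Feynman-Kac Model

The signal takes values in a standard Borel space $E$ and satisfies
$$X_0\sim\eta_0,\qquad X_t=f_t(X_{t-1},\varrho_t),$$
with independent noises $\varrho_t$. Its transition kernel is $M_t$. There are $n\ge2$ nodes. Given the signal, their observations $Y_t^j$ are independent, with densities $g_{j,t}(X_t,\cdot)$ relative to fixed reference measures. Unless stated otherwise, the observations are generated by this model.

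Put $G_{j,t}(x)=g_{j,t}(x,Y_t^j)$ and $G_t=\prod_jG_{j,t}$, and define
$$\Psi_t(\mu)(h)=\frac{\mu(G_th)}{\mu(G_t)},\qquad \Phi_{t+1}(\mu)=\Psi_t(\mu)M_{t+1},\qquad Q_{t+1}(x,dx')=G_t(x)M_{t+1}(x,dx').$$
The predictor satisfies $\eta_{t+1}=\Phi_{t+1}(\eta_t)$, and the filter is $\pi_t=\Psi_t(\eta_t)$. The quantity $z_t=\eta_t(G_t)$ is the conditional density of $Y_t$ given $Y_{0:t-1}$. We write $Q_{s,t}=Q_{s+1}\cdots Q_t$, and similarly $M_{s,t}$ and $\Phi_{s,t}$.

### B. Particle Approximations Without Exact Agreement

Node $j$ holds particles $\xi_t^{j,1},\dots,\xi_t^{j,N}$. Initially, all nodes hold the same i.i.d. sample from $\eta_0$. Fix a probability measure $\nu$ on $E$ and an integer $r$, and let $\kappa=r/N$. A time step has four stages.

1. *Weighting.* Gossip gives node $j$ weights $w_t^{j,k}\in(0,1]$, with normalized values $\bar w_t^{j,k}$. The node reports $\pi_t^j=\sum_k\bar w_t^{j,k}\delta_{\xi_t^{j,k}}$.
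2. *Selection.* For each slot $k\le N-r$, the common seed supplies a new i.i.d. sequence of proposals $(I_u,V_u)$, uniform on $\{1,\dots,N\}\times[0,1]$. Node $j$ takes as its ancestor $a^j$ the first $I_u$ for which $V_u\le w_t^{j,I_u}$.
3. *Mutation.* Node $j$ sets $\xi_{t+1}^{j,k}=f_{t+1}(\xi_t^{j,a^j},\varrho_{t+1}^k)$, with $\varrho_{t+1}^k$ drawn from the common seed.
4. *Refreshment.* The last $r$ slots receive independent draws from $\nu$, again from the common seed.

At a single node, stage 2 is multinomial resampling by rejection [9]. Sharing the proposals is the correlated sampling device of [6]–[8]. Adding random particles is a familiar remedy in robot localization [10]. Only stage 1 involves communication.

### C. The Split Model

Collect the $k$-th particles into a tuple $\boldsymbol\xi_t^k=(\xi_t^{1,k},\dots,\xi_t^{n,k})$, and let $\mu_t$ be the empirical measure of the $N$ tuples. Let $\mathbb D\subset E^n$ be the diagonal and $\mathbb O$ its complement. The *desynchronized fraction* is
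$$D_t=\mu_t(\mathbb O).$$

Exact averaging would give the tuple $\mathbf x$ the weight
$$\mathbf G_t(\mathbf x)=\prod_{j=1}^nG_{j,t}(x^j).$$
This is the likelihood in what we call the *split model*. Its state $\mathbf X_t$ consists of $n$ copies of the signal driven by the same noise, and sensor $j$ observes copy $j$. Let $\mathbf M_t$ be its transition kernel and $\mathbf Q_{t+1}=\mathbf G_t\mathbf M_{t+1}$. Let $\mathbb P_{s,\mathbf x}$ be its law when $\mathbf X_s=\mathbf x$.

The diagonal is absorbing, and on it the split model is the true model. The split model need not mix, even when the signal does. For a random walk, for example, the offsets $x^i-x^j$ never change.

## III. Bounds on Desynchronization and on the Propagated Error

### A. Regularity Conditions and Assumptions

The first two conditions are those of [1], [2], with the likelihood bounds imposed on tuples.

- **Condition (M).** There are $m\ge1$ and $\epsilon_M\in(0,1)$ such that $M_{t,t+m}(x,\cdot)\ge\epsilon_MM_{t,t+m}(x',\cdot)$ for all $t,x,x'$.
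- **Condition (G).** There is $\epsilon_G\in(0,1)$ such that $G_{j,t}\le1$ and $\mathbf G_t\ge\epsilon_G$ for all $j$, $t$ and all observation values.

Set $c_0=\epsilon_M^{-1}\epsilon_G^{-m}$.

*Assumption 1:* The network randomness is independent across time steps, and is independent of the seed, the signal and the observations. The weights at time $t$ are functions of $Y_{0:t}$ and of the seed and network randomness used so far. They satisfy
$$\big|\log w_t^{j,k}-\log\mathbf G_t(\boldsymbol\xi_t^k)\big|\le\delta_t\,\big|\log\mathbf G_t(\boldsymbol\xi_t^k)\big|\quad\text{for all }j,k. \tag{1}$$
Here $\delta_t\in[0,n]$ is determined by the network randomness at step $t$, and $\mathbb E\delta_t\le\delta$ for some $\delta\in(0,e^{-2}]$.

The error may thus differ between nodes, and it need be small only on average. Throughout, $L=\log(1/\delta)$.

For sharper rates we quantify how visible a disagreement is. Call $B\subset\mathbb O$ *$\varepsilon$-detectable on $[s,T)$* if there is an event $\mathcal A$, determined by $Y_{s:T-1}$, such that
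$$\mathbb P_{s,\mathbf x}(\mathcal A)\le\varepsilon\ \ \text{for }\mathbf x\in\mathbb D,\qquad \mathbb P_{s,\mathbf x}(\mathcal A^c,\ \mathbf X_T\in\mathbb O)\le\varepsilon\ \ \text{for }\mathbf x\in B.$$
The algorithm never performs this test.

- **Condition (D).** There are $C_D\ge1$ and $\gamma>0$ such that $\mathbb O$ is $C_De^{-\gamma(T-s)}$-detectable on $[s,T)$ for all $s\le T$.

If the copies coalesce at a uniform exponential rate, (D) holds with $\mathcal A=\emptyset$. Lemma 5 shows that it also holds for *any* dynamics on a finite space, provided that each sensor has time-independent, linearly independent observation densities.

Our last condition describes a periodic analogue of the tracking model simulated in [1]. Condition (D) fails for it, because offsets can be arbitrarily small.

- **Condition (T).** The state space is $E=(\mathbb R/2\pi\mathbb Z)^d$, with $f_t(x,\varrho)=x+\varrho$ and $Y_t^j=X_t+\zeta_t^j$. The laws $\eta_0$, $\nu$ and those of the $\varrho_t$ have uniformly bounded densities. The law of $\zeta_t^j$ does not depend on $t$, and each of its coordinates has a nonzero first Fourier coefficient.

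### B. Main Results

Let $D_*=\sup_{t\ge0}\mathbb ED_t$.

**Theorem 1.** *Suppose that (M), (G) and Assumption 1 hold, and that $4c_0\le r\le N/2$.*

*(a) We have $D_*\le C\delta/\kappa$.*

*(b) If (D) also holds, then $D_*\le C\delta L$.*

*(c) There is a constant $C_0$ such that, if (T) also holds and $\kappa\ge C_0\delta$, then*
$$D_*\le C\delta\cdot\begin{cases}L,&d\ge3,\\ L^2,&d=2,\\ L+\sqrt{L/\kappa},&d=1.\end{cases}$$

In part (b), $r$ may stay fixed as $N\to\infty$. About $N\delta$ new disagreements may then arise at each step, against only $r$ refreshed particles. The refreshment keeps synchronized particles from dying out, while selection does the repair.

**Theorem 2.** *Suppose that (M), (G) and Assumption 1 hold, and that $4c_0\le r\le N/2$. For every node $j$, every $p\ge1$ and every measurable $h$ with $|h|\le1$,*
$$\sup_{t\ge0}\big\|\pi_t^j(h)-\pi_t(h)\big\|_p\le C\Big(N^{-1/2}+\kappa+(\delta+D_*)^{1/p}\Big).$$

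Take $r=\lceil\max(4c_0,\kappa_0N)\rceil$, and suppose that this is at most $N/2$. The two theorems give the following time-uniform $L_1$ errors.

| Extra condition | $\kappa_0$ | Order of the error |
|---|---|---|
| None | $\sqrt\delta$ | $N^{-1/2}+\sqrt\delta$ |
| (D) | $0$ | $N^{-1/2}+\delta L$ |
| (T), $d\ge3$ | $C_0\delta$ | $N^{-1/2}+\delta L$ |
| (T), $d=2$ | $C_0\delta$ | $N^{-1/2}+\delta L^2$ |
| (T), $d=1$ | $C_0(\delta^2L)^{1/3}$ | $N^{-1/2}+(\delta^2L)^{1/3}$ |

Theorem 3 in Section VI shows that the terms $\delta/\kappa$ and $\delta L$, and the exponent $1/p$, cannot be improved for this filter.

## IV. Gossip Communication Overhead and Error Bounds

Suppose that step $t$ uses $\ell$ averaging rounds, with random stochastic matrices $A_1,\dots,A_\ell$, and put $B_t=nA_\ell\cdots A_1$. The resulting weights are
$$\log w_t^{j,k}=\sum_iB_t(j,i)\log G_{i,t}(\xi_t^{i,k}). \tag{2}$$
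The logarithms on the right are all nonpositive, so (1) holds with $\delta_t=\max_{i,j}|B_t(j,i)-1|\le n$. Further rounds of max-gossip preserve (1), whether or not they reach agreement.

Let the matrices be i.i.d. and doubly stochastic. Let $\lambda<1$ be the norm of $\mathbb E[A_1^\top A_1]$ on vectors with zero sum. Each round contracts the mean squared norm of such a vector by the factor $\lambda$ [11]. Applying this to the columns of $I-\mathbf 1\mathbf 1^\top/n$ gives $\mathbb E\delta_t\le n^{3/2}\lambda^{\ell/2}$.

Under (D), we may take $\delta=N^{-1/2}/\log N$. An $L_1$ error of order $N^{-1/2}$ is therefore maintained for all time with
$$\ell=\left\lceil\frac{\log N+2\log\log N+3\log n}{\log(1/\lambda)}\right\rceil$$
rounds per step and no max-gossip. Apart from the $\log\log N$ term, this is the count that gives the accuracy $\delta=N^{-1/2}$ called for by the synchronized bound. Without (D), taking $\delta=1/N$ suffices, which doubles the leading term.

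## V. Analysis

Let $\mathcal F_t$ be generated by the entire observation sequence and by the algorithm's randomness before the weighting at time $t$. Let $\mathcal F_t^+$ also include the network randomness at step $t$. Define
$$\hat z_t=\mu_t(\mathbf G_t),\qquad v_t^l=\frac{\mathbf G_t(\boldsymbol\xi_t^l)}{N\hat z_t},\qquad b_t=\epsilon_G^{2\delta_t},\qquad K_t=N(1-D_t).$$
The number $K_t$ of synchronized tuples is at least $r$.

### A. Preliminary Results

**Lemma 1.** *Given $\mathcal F_t^+$, the ancestors chosen for one slot satisfy*
$$b_tv_t^l\le\mathbb P(a^1=\dots=a^n=l)\le\mathbb P(a^j=l)=\bar w_t^{j,l}\le v_t^l/b_t, \tag{3}$$
$$\mathbb P(a^i=l,\ a^j=l')\le C\delta_t/N^2\qquad(l\ne l'). \tag{4}$$

*Proof:* Drop the time index. By (1), $w^{j,k}/\mathbf G(\boldsymbol\xi^k)$ lies in $[b^{1/2},b^{-1/2}]$, which gives the last inequality in (3). Consider the first proposal that some node accepts. It has index $l$ and is accepted by every node with probability
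$$\frac{\min_jw^{j,l}}{\sum_k\max_jw^{j,k}}\ge bv^l.$$
This proves (3).

If $a^i\neq a^j$, the first proposal accepted by $i$ or $j$ is accepted by just one of them, and the other samples afresh. The probability in (4) is therefore
$$\frac{(w^{i,l}-w^{j,l})^+\bar w^{j,l'}+(w^{j,l'}-w^{i,l'})^+\bar w^{i,l}}{\sum_k\max(w^{i,k},w^{j,k})}.$$
All weights lie in $[\epsilon_G^{n+1},1]$, and $|w^{i,l}-w^{j,l}|\le2\delta_t|\log\epsilon_G|$ for every $l$. ∎

Given $\mathcal F_t^+$, the first $N-r$ tuples at time $t+1$ are i.i.d., with a law that we call $\Gamma_{t+1}$. Let $\omega_{t+1}$ be the part of this law arising from unequal ancestors. By (3),
$$\frac{b_t}{\hat z_t}\,\mu_t\mathbf Q_{t+1}\le\Gamma_{t+1}\le\frac{1}{b_t\hat z_t}\,\mu_t\mathbf Q_{t+1}+\omega_{t+1},\qquad\omega_{t+1}(1)\le1-b_t\le C\delta_t. \tag{5}$$

The next lemma is a form of a standard negative-moment bound (cf. [12]).

**Lemma 2.** *Let $S$ be a finite sum of independent random variables $Z_k\in[0,a]$, and let $s>0$. Then $\mathbb E[1/(S+a+s)]\le1/(\mathbb ES+s)$.*

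*Proof:* Denote the left side by $u$. Since $S\le(S-Z_k)+a$ and $Z_k$ is independent of $S-Z_k$,
$$\mathbb E\frac{Z_k}{S+s}\ge\mathbb EZ_k\cdot\mathbb E\frac1{S-Z_k+a+s}\ge u\,\mathbb EZ_k.$$
Also $\mathbb E[s/(S+s)]\ge su$. Adding these inequalities gives $1\ge(\mathbb ES+s)u$. ∎

We now introduce the mean odds of desynchronization, a measure describing new disagreements, and a likelihood ratio:
$$R_t=\mathbb E_Y\frac{D_t}{1-D_t},\qquad\sigma_{t+1}=\mathbb E_Y\Big[\frac N{K_t}\,\omega_{t+1}\Big],\qquad\Lambda_{s,T}(\mathbf x)=\frac{\mathbf Q_{s,T}(1_{\mathbb O})(\mathbf x)}{z_s\cdots z_{T-1}}.$$
Both $R_s$ and $\sigma_s$ are functions of $Y_{0:s-1}$, and $\Lambda_{s,T}$ vanishes on $\mathbb D$. Since $\delta_t$ is independent of $\mathcal F_t$, (5) gives
$$\sigma_s(1)\le C\delta(1+R_{s-1}). \tag{6}$$

The following inequality is the main step. It holds at finite $N$, with no additive sampling error.

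**Proposition 1.** *Under the hypotheses of Theorem 1, there is $C_1\ge1$ such that, for every observation sequence and every $T$,*
$$R_T\le C\sum_{s=1}^T\chi^{T-s}\sigma_s(\Lambda_{s,T}),\qquad\chi=\frac{1+C_1\delta}{1+\kappa/(2c_0)}. \tag{7}$$

*Proof:* Fix $T$ and the observations. We count each synchronized tuple according to its likelihood for the future data. For $t\le T$, put
$$H_t(x)=\frac{Q_{t,T}(1)(x)}{z_t\cdots z_{T-1}}.$$

If $T-t\le m$, then $\epsilon_G^m\le Q_{t,T}(1)\le1$. Otherwise $Q_{t,T}(1)$ lies between $\epsilon_G^mM_{t,t+m}(\phi)$ and $M_{t,t+m}(\phi)$, where $\phi=Q_{t+m,T}(1)$. In both cases, using (M) in the second, $\sup_EH_t\le c_0\inf_EH_t$. Since $\eta_t(H_t)=1$, it follows that $H_t\ge1/c_0$ on $E$.

Identify $E$ with $\mathbb D$, extend $H_t$ by zero on $\mathbb O$, and let $W_t=N\mu_t(H_t)$. Then $W_t\ge K_t/c_0$ and $W_T=K_T$. Moreover,
$$\mathbf Q_{t+1}(H_{t+1})\ge z_tH_t,\qquad\mathbf Q_{t+1}(\Lambda_{t+1,T})=z_t\Lambda_{t,T}. \tag{8}$$

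Condition on $\mathcal F_t^+$, and let $\bar H=\sup H_{t+1}$. The variables $Z_k=H_{t+1}(\boldsymbol\xi_{t+1}^k)$, $k\le N-r$, are i.i.d. in $[0,\bar H]$. By (5) and (8), their mean satisfies
$$\bar Z\ge\frac{b_tz_tW_t}{N\hat z_t}.$$
Since $r\ge4c_0$, the refreshed tuples contribute at least
$$r\bar H/c_0\ge2\bar H+r\bar H/(2c_0)$$
to $W_{t+1}$. Let $W'=W_{t+1}-Z_1$. Apply Lemma 2 to $Z_2,\dots,Z_{N-r}$, with $a=\bar H$ and $s=\bar H+r\bar H/(2c_0)$. As $\bar H\ge\bar Z$, we obtain
$$\mathbb E\Big[\frac{N-r}{W'}\,\Big|\,\mathcal F_t^+\Big]\le\frac{N-r}{(N-r+r/(2c_0))\bar Z}\le\frac1{1+\kappa/(2c_0)}\cdot\frac{N\hat z_t}{b_tz_tW_t}. \tag{9}$$

Define $J_t=N\mu_t(\Lambda_{t,T})/W_t$, so that $J_0=0$ and $\mathbb E_YJ_T=R_T$. Only tuples in $\mathbb O$ contribute to the numerator. If the first tuple lies in $\mathbb O$, then $W_{t+1}=W'$, and $W'$ is conditionally independent of that tuple. By symmetry among the first $N-r$ slots,
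$$\mathbb E[J_{t+1}\mid\mathcal F_t^+]=\Gamma_{t+1}(\Lambda_{t+1,T})\;\mathbb E\Big[\frac{N-r}{W'}\,\Big|\,\mathcal F_t^+\Big].$$
Inserting (5), (8) and (9) gives
$$\mathbb E[J_{t+1}\mid\mathcal F_t^+]\le\frac{b_t^{-2}J_t}{1+\kappa/(2c_0)}+\frac{\hat z_t}{b_tz_t}\cdot\frac N{W_t}\,\omega_{t+1}(\Lambda_{t+1,T}).$$

Here $\hat z_t/(b_tz_t)\le\epsilon_G^{-2n-1}$ and $1/W_t\le c_0/K_t$. The factor $b_t^{-2}$ is independent of $\mathcal F_t$. Convexity in $\delta_t\in[0,n]$ gives $\mathbb Eb_t^{-2}\le1+C_1\delta$. Hence
$$\mathbb E_YJ_{t+1}\le\chi\,\mathbb E_YJ_t+C\sigma_{t+1}(\Lambda_{t+1,T}),$$
and (7) follows by iteration. ∎

The function $H_t$ looks into the future, but it has disappeared from (7). We can therefore average over the observations. This is where the correctness of the model is used.

**Lemma 3.** *Let $B\subset\mathbb O$ be $\varepsilon$-detectable on $[s,T)$, and let $\sigma$ be a finite measure on $B$ determined by $Y_{0:s-1}$. For $\alpha\in[1/2,1]$,*
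$$\mathbb E\big[\sigma(\Lambda_{s,T})^\alpha\mid Y_{0:s-1}\big]\le2\,\sigma(B)^\alpha\varepsilon^{1-\alpha}.$$

*Proof:* Condition on $Y_{0:s-1}$ throughout, and normalize $\sigma$. Write $\Lambda=\sigma(\Lambda_{s,T})$. The denominator of $\Lambda$ is the density of $Y_{s:T-1}$. For any event $\mathcal A'$ determined by these observations, it follows that
$$\mathbb E[\Lambda1_{\mathcal A'}]=\int\sigma(d\mathbf x)\,\mathbb P_{s,\mathbf x}(\mathcal A',\ \mathbf X_T\in\mathbb O).$$
In particular $\mathbb E\Lambda\le1$, which settles the case $\varepsilon\ge1$.

Otherwise let $\mathcal A$ be the detecting event. The true law of the observations is a mixture of laws $\mathbb P_{s,\mathbf x}$ with $\mathbf x\in\mathbb D$, so $\mathbb P(\mathcal A)\le\varepsilon$. Hölder's inequality gives $\mathbb E[\Lambda^\alpha1_{\mathcal A}]\le\varepsilon^{1-\alpha}$. Jensen's inequality gives $\mathbb E[\Lambda^\alpha1_{\mathcal A^c}]\le\varepsilon^\alpha\le\varepsilon^{1-\alpha}$. ∎

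**Lemma 4.** *Under the hypotheses of Theorem 1, partition $\mathbb O$ into countably many sets $\mathbb O_q$. Suppose that, for all $1\le s\le T$, the set $\mathbb O_q$ is $\varepsilon_q(T-s)$-detectable on $[s,T)$ and*
$$\sigma_s(\mathbb O_q)\le C\delta\rho_q(1+R_{s-1}).$$
*Then, for $\alpha\in[1/2,1]$,*
$$D_*\le C\delta^\alpha\Sigma,\qquad\Sigma=\sum_q\rho_q^\alpha\sum_{u\ge0}\chi^{\alpha u}\varepsilon_q(u)^{1-\alpha}.$$

*Proof:* Split each $\sigma_s$ in (7) along the partition, and use the subadditivity of $x\mapsto x^\alpha$. Lemma 3 gives
$$\mathbb ER_T^\alpha\le\theta\Big(1+\max_{t<T}\mathbb ER_t^\alpha\Big),\qquad\theta=C\delta^\alpha\Sigma.$$
If $\theta\le1/2$, induction from $R_0=0$ yields $\mathbb ER_t^\alpha\le2\theta$ for all $t$. Since $\mathbb E_YD_t\le\min(1,R_t)\le R_t^\alpha$, we get $D_*\le2\theta$. If $\theta>1/2$, this last bound is trivial. ∎

Finally, we verify the sufficient condition for (D) announced in Section III.

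**Lemma 5.** *Suppose that (G) holds, that $E$ is finite, and that $g_{j,t}=g_j$ does not depend on $t$. If for each $j$ the densities $\{g_j(x,\cdot)\}_{x\in E}$ are linearly independent, then (D) holds.*

*Proof:* Inverting the Gram matrix of the densities gives bounded functions $\psi_{j,x}$ with $\int\psi_{j,x}(y)g_j(x',y)\,dy=1\{x=x'\}$. In the split model,
$$\psi(Y_t)=1-\sum_x\prod_j\psi_{j,x}(Y_t^j)$$
then has conditional mean $1_{\mathbb O}(\mathbf X_t)$. A path that starts in $\mathbb D$ stays there, and a path that ends in $\mathbb O$ lies in $\mathbb O$ throughout. Let $\mathcal A=\{\sum_{t=s}^{T-1}\psi(Y_t)>(T-s)/2\}$, and apply Hoeffding's inequality conditionally on the path. ∎

### B. Proof of Theorem 1

Set $C_0=8c_0C_1$. If $\kappa\ge C_0\delta$, then
$$1-\chi\ge\frac{3\kappa/(8c_0)}{1+\kappa/(2c_0)}\ge\frac\kappa{4c_0}. \tag{10}$$

*Part (a).* The claim is trivial if $\kappa<C_0\delta$. Otherwise apply Lemma 4 with the single set $\mathbb O$, with $\rho=1$ by (6), and with $\varepsilon\equiv1$ and $\alpha=1$. By (10), $\Sigma\le4c_0/\kappa$.

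For the remaining parts take $\alpha=1-1/L$, so that $\delta^\alpha=e\delta$.

*Part (b).* The claim is trivial if $\delta L>\gamma/(2C_1)$. Otherwise $\chi^\alpha\le e^{C_1\delta}\le e^{\gamma/(2L)}$. Lemma 4, again with a single set, applies with
$$\Sigma\le C_D\sum_{u\ge0}e^{-\gamma u/(2L)}\le CL.$$

*Part (c).* Give the torus the maximum metric, and let $|\mathbf x|=\max_{i,j}\operatorname{dist}(x^i,x^j)$. Mutation preserves this quantity. Partition $\mathbb O$ into the sets
$$\mathbb O_q=\{\pi2^{-q-1}<|\mathbf x|\le\pi2^{-q}\},\qquad q\ge0.$$

First we bound the mass of new disagreements. By (4),
$$\omega_{t+1}(\mathbb O_q)\le\frac{C\delta_t}{N^2}\sum_{i\ne j}\sum_{l\ne l'}1\big\{\operatorname{dist}(\xi_t^{i,l},\xi_t^{j,l'})\le\pi2^{-q}\big\}.$$
For $t\ge1$, condition on everything up to and including the selection at time $t-1$. This determines $K_t$, since translations preserve both $\mathbb D$ and $\mathbb O$. The tuples at time $t$ are conditionally independent, and each component has a bounded density. Each indicator therefore has conditional mean at most $C2^{-qd}$. The same is true at $t=0$, where $K_0=N$. As $\delta_t$ is independent of $\mathcal F_t$, we may take $\rho_q=2^{-qd}$ in Lemma 4.

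Next we construct the tests. Fix $i\ne j$ and one coordinate of the torus. Under $\mathbb P_{s,\mathbf x}$, the variables $e^{\mathrm i(Y_t^i-Y_t^j)}$ in that coordinate are i.i.d. over $t$, with mean $\phi\,e^{\mathrm i(x^i-x^j)}$. The number $\phi$ depends only on the pair and the coordinate, and (T) gives $|\phi|\ge\phi_0>0$.

For $\mathbf x\in\mathbb D$, each mean equals the corresponding $\phi$. For $\mathbf x\in\mathbb O_q$, at least one differs from it by more than $\phi_02^{-q}$. Let $\mathcal A$ be the event that some empirical mean over $[s,T)$ differs from its $\phi$ by more than $\phi_02^{-q-1}$. Hoeffding's inequality shows that we may take $\varepsilon_q(u)=Ce^{-cu4^{-q}}$.

Combining this with (10),
$$\Sigma\le C\sum_{q\ge0}2^{-qd\alpha}\min\big(1/\kappa,\ 4^qL\big).$$
Let $q_*$ be the least $q\ge0$ with $4^qL\ge1/\kappa$. Since $\kappa\ge\delta$, we have $q_*\le L+1$. Hence $2^{-qd\alpha}\le4^d2^{-qd}$ for $q\le q_*$. From $q_*$ onward, the terms decrease geometrically with ratio at most $2^{-1/2}$. Therefore
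$$\Sigma\le CL\sum_{q=0}^{q_*}2^{q(2-d)}.$$
This is at most $CL$ for $d\ge3$ and at most $CL^2$ for $d=2$. For $d=1$ it is at most $CL2^{q_*}\le C(L+\sqrt{L/\kappa})$. ∎

### C. Proof of Theorem 2

We use the following stability estimate [2, Props. 4.3.3 and 4.3.7], which is also stated in [1, eq. (12)]. Assume (M) and (G), and fix the observations. For $s\le t$, $|h|\le1$ and a probability measure $\mu'$, there is a function $h'$ with $|h'|\le1$ such that, for every probability measure $\mu$,
$$\big|[\Phi_{s,t}(\mu)-\Phi_{s,t}(\mu')](h)\big|\le2c_0\big(1-\epsilon_M^2\epsilon_G^{m-1}\big)^{\lfloor(t-s)/m\rfloor}\big|[\mu-\mu'](h')\big|. \tag{11}$$
The function $h'$ is a normalization of $Q_{s,t}(h-\Phi_{s,t}(\mu')(h))$, so it depends measurably on $\mu'$ and the observations.

Let $\eta_t^j$ be the unweighted empirical measure at node $j$. By (3), $\sum_k|\bar w_t^{j,k}-v_t^k|\le2(1-b_t)$. Also, $\mathbf G_t(\boldsymbol\xi_t^k)=G_t(\xi_t^{j,k})$ for all but $ND_t$ indices. Consequently,
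$$\sup_{|h|\le1}\big|\pi_t^j(h)-\Psi_t(\eta_t^j)(h)\big|\le\Delta_t:=2(1-b_t)+2D_t/\epsilon_G. \tag{12}$$
The variable $\Delta_t$ is bounded and has mean at most $C(\delta+D_*)$. Thus $\|\Delta_t\|_p\le C(\delta+D_*)^{1/p}$.

Given $\mathcal F_t^+$, the new particles at node $j$ are independent. Of these, $N-r$ have law $\pi_t^jM_{t+1}$ and the rest have law $\nu$. For any $\mathcal F_t^+$-measurable $h'$ with $|h'|\le1$, Hoeffding's inequality and (12) give
$$\big\|[\eta_{t+1}^j-\Phi_{t+1}(\eta_t^j)](h')\big\|_p\le CN^{-1/2}+2\kappa+\|\Delta_t\|_p. \tag{13}$$

With the convention $\Phi_0(\eta_{-1}^j)=\eta_0$, write
$$\eta_t^j-\eta_t=\sum_{s=0}^t\Big[\Phi_{s,t}(\eta_s^j)-\Phi_{s,t}\big(\Phi_s(\eta_{s-1}^j)\big)\Big].$$
Apply (11) and (13) to each term, noting that the term $s=0$ involves only i.i.d. sampling error. Summing the geometric series bounds $\|[\eta_t^j-\eta_t](h)\|_p$ by the right side of Theorem 2. This holds also for test functions that depend on the observations. Finally,
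$$\Psi_t(\eta_t^j)(h)-\pi_t(h)=\frac{[\eta_t^j-\eta_t]\big(G_t(h-\pi_t(h))\big)}{\eta_t^j(G_t)},$$
and the denominator is at least $\epsilon_G$. One more use of (12) completes the proof. ∎

## VI. A Two-Node Example

Let $n=2$, $E=\{-1,1\}$ and $f_t(x,\varrho)=x\varrho$. Take $\eta_0$, $\nu$ and the law of $\varrho_t$ to be uniform. The observations are binary, with
$$g_j(x,y)=\tfrac12(1+\beta_jxy),\qquad\beta_1=\tfrac12,\quad\beta_2\in\{0,\tfrac14\}.$$
The weights are given by (2), with
$$B_t=\begin{pmatrix}1+\delta&1-\delta\\1-\delta&1+\delta\end{pmatrix}.$$

Conditions (M) and (G) and Assumption 1 hold. When $\beta_2=1/4$, Lemma 5 gives (D). Mutation never repairs a disagreement, because it preserves the product $x^1x^2$. Let $h(x)=x$ and $e_{j,t}=\pi_t^j(h)-\pi_t(h)$.

**Theorem 3.** *There is $c>0$ such that the following hold for all sufficiently small $\delta$.*

*(a) If $\beta_2=1/4$ and $r$ is fixed, then*
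$$\liminf_{N\to\infty}\sup_t\mathbb E|e_{2,t}|\ge c\delta L,\qquad\liminf_{N\to\infty}\sup_t\mathbb P(|e_{2,t}|>c)\ge c\delta.$$

*(b) If $\beta_2=0$ and $r/N\to\kappa\in(0,c]$, then $\liminf_N\sup_t\mathbb E|e_{2,t}|\ge c\min(1,\delta/\kappa)$.*

*(c) Let $\beta_2=1/4$ and $r/N\to\kappa\le1/20$. If the filter is run on the constant observation sequence $Y_t=(1,-1)$, then $\liminf_N\sup_t\mathbb E|e_{2,t}|\ge c$.*

*(d) If $\beta_2=1/4$, $r=0$ and $N\ge2$, there are weights satisfying Assumption 1 for which $\liminf_t\mathbb E(|e_{1,t}|+|e_{2,t}|)\ge4/7$.*

Part (a) forces an $L_p$ error of order at least $\delta^{1/p}$. It also rules out an analogue of the exponential inequality of [1], since errors of constant size keep a probability of order at least $\delta$ as $N\to\infty$. Part (c) shows that the bounds cannot hold for every observation sequence. Part (d) shows that some refreshment is needed under Assumption 1.

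*Proof:* We first identify the limit $N\to\infty$, writing $\kappa$ for the limit of $r/N$. Proposals are sampled from $\mu_t$, and the weights depend only on the value of a tuple. The law of a new tuple is thus a continuous function of $\mu_t$. By induction and the law of large numbers, for fixed observations, $\mu_t$ converges in probability to a law $\bar\mu_t$. This law is invariant under a global sign change, so it is determined by $\bar D_t=\bar\mu_t(\mathbb O)$.

Put $\beta=\beta_1\beta_2$ and $S_t=Y_t^1Y_t^2$. Exact weighting would replace $\bar D_t$ by
$$D_t^+=\frac{\vartheta_t\bar D_t}{1-\bar D_t+\vartheta_t\bar D_t},\qquad\vartheta_t=\frac{1-\beta S_t}{1+\beta S_t}\in\Big[\frac79,\frac97\Big].$$
Under the model the $S_t$ are i.i.d., with $\mathbb P(S_t=\pm1)=(1\pm\beta)/2$. Hence $\mathbb E\vartheta_t=1$.

Two disjoint events produce a tuple in $\mathbb O$. In the first, the earliest proposal accepted by either node is accepted by both and lies in $\mathbb O$. As in Lemma 1, this has probability at least $(1-C\delta)D_t^+$.

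In the second, the first proposal is some $(x,x)$ and is accepted by exactly one node, and the next is $(-x,-x)$ and is accepted by the other. The two local likelihoods never take the same value, so the two nodes' weights always differ by at least $c\delta$. This event thus has probability at least $c\delta(1-\bar D_t)^2$.

Using $(1-\bar D_t)^2\ge1-2\bar D_t$ and $\bar D_t\le\frac97D_t^+$, we find constants $c_2,C_2>0$ with
$$\bar D_{t+1}\ge(1-\kappa)\big[(1-C_2\delta)D_t^++c_2\delta\big]. \tag{14}$$

By (3), the limiting estimate at node 2 is within $C\delta$ of $\varphi(\bar D_t)$, where
$$\varphi(D)=\frac{\beta_2Y_t^2+(1-2D)\beta_1Y_t^1}{1+(1-2D)\beta S_t}.$$
We have $\varphi(0)=\pi_t(h)$ and
$$\varphi'(D)=-\frac{2\beta_1(1-\beta_2^2)Y_t^1}{(1+(1-2D)\beta S_t)^2}.$$
The limit $\bar e_t$ of $e_{2,t}$ therefore satisfies
$$|\bar e_t|\ge c\bar D_t-C\delta. \tag{15}$$
It remains, for parts (a)–(c), to bound $\bar D_t$ from below at a time that does not depend on $N$.

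*Part (a).* Here $\kappa=0$. Let $\delta'=c_2\delta/2$, and choose $x_0\in(0,1]$ with $\frac97C_2x_0\le c_2/2$. Write $o(D)=D/(1-D)$.

If $o(\bar D_t)\le x_0$, then (14) gives $\bar D_{t+1}\ge D_t^++\delta'$. Since $o'\ge1$, this implies $o(\bar D_{t+1})\ge\vartheta_to(\bar D_t)+\delta'$. The right side of (14) is increasing in $\bar D_t$. By induction, $o(\bar D_t)\ge U_t$, where
$$U_0=0,\qquad U_{t+1}=\min(x_0,\ \vartheta_tU_t+\delta').$$
In particular, $\bar D_t\ge U_t/2$.

Fix $x\in[3\delta',x_0]$, and consider the conditional mean increment of $\min(U_t,x)$. It equals $\delta'$ when $U_t\le x/2$, because no truncation occurs and $\mathbb E\vartheta_t=1$. It is zero when $U_t>2x$, and at least $-x$ otherwise.

Take $T\ge4/\delta'$, and let $\tau$ be independent and uniform on $\{0,\dots,T-1\}$. The total increment up to time $T$ is at most $1$, so
$$\delta'\,\mathbb P(U_\tau\le x/2)\le x\,\mathbb P(x/2<U_\tau\le2x)+\delta'/4. \tag{16}$$
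With $x=x_0$, this gives $\mathbb P(U_\tau>x_0/2)\ge c\delta$. The second claim follows from (15).

For the first claim, if $\mathbb P(U_\tau>\sqrt\delta)\ge1/2$, then $\mathbb EU_\tau\ge\sqrt\delta/2\ge c\delta L$. Otherwise apply (16) at each $x=4^{-q}x_0\ge2\sqrt\delta$. Each of the disjoint intervals $(x/2,2x]$ contributes at least $\delta'/8$ to $\mathbb EU_\tau$, and there are at least $cL$ of them. Again $\mathbb EU_\tau\ge c\delta L$, and (15) applies.

*Part (b).* Now $D_t^+=\bar D_t$, and (14) gives
$$\liminf_t\bar D_t\ge\frac{(1-\kappa)c_2\delta}{\kappa+C_2\delta}.$$
When $\kappa$ and $\delta$ are small, this dominates the term $C\delta$ in (15).

*Part (c).* Here $\vartheta_t=9/7$, so $D_t^+\ge\frac98\bar D_t$ whenever $\bar D_t\le1/2$. For small $\delta$, (14) shows that $\bar D_1\ge c\delta$, and that $\bar D_t$ then grows by a factor of at least $1.05$ per step until it exceeds $1/2$. Apply (15).

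*Part (d).* Use the gossip weights until the first time that $D_t=1$, and the exact weights $\mathbf G_t(\boldsymbol\xi_t^k)$ from then on.

At each step, with conditional probability $1/2$, the first two tuples have opposite first components. In that case, either some tuple lies in $\mathbb O$ and every slot may copy it, or these two tuples are $\pm(1,1)$ and every slot may mix them as above. Thus $D_{t+1}=1$ has conditional probability bounded below by a positive constant depending on $N$ and $\delta$. The switch therefore occurs almost surely.

Afterwards the nodes always choose equal ancestors, so $D_t$ remains $1$ and $\pi_t^1(h)=-\pi_t^2(h)$. It follows that $|e_{1,t}|+|e_{2,t}|\ge2|\pi_t(h)|\ge4/7$. ∎

## VII. Discussion and Related Work

The closest work is [1], from which we take the relative-error model and the telescoping argument of Theorem 2. The latter goes back to Del Moral [2]. Exact agreement is enforced by max-consensus in [3]–[5], and [13] bounds the error caused by compressing the log-likelihoods. The stability results of [14]–[16] concern a different architecture, in which the particles are divided among processors that can each evaluate the full likelihood.

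Coupled particle filters [17]–[19] also run several systems on common random numbers. Decoupling under index-coupled resampling is a known difficulty there, and [18] emphasizes the role of coalescing dynamics. Jasra and Yu [19] obtain time-uniform asymptotic variance bounds for other couplings, in models of partially observed diffusions. For index-coupled resampling, their bound grows exponentially in time. In those algorithms, each system is weighted by its own likelihood. In ours, all nodes use approximately the same product weight, so selection acts on a tuple as a whole and can eliminate disagreements.

Del Moral and Gerber [20] recently proved perturbation bounds of the form $C\Delta\log(1+1/\Delta)$ for Feynman-Kac models with local errors $\Delta$. Their bounds hold for a fixed observation sequence, under conditions that imply exponential forgetting. Despite the similar form, they do not yield Theorem 1. The split model need not forget its initial condition, and Theorem 3(c) shows that in our setting small local errors can produce a global error of constant size.

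Several ideas in the analysis come from other areas. The sum in (7) resembles Shiryaev's change-point statistic [21], evaluated on data in which no change occurs. The rate $\delta\log(1/\delta)$ also appears in the filtering of slowly switching Markov chains [22]. The heavy tail in Theorem 3(a) reflects Kesten's phenomenon for random affine recursions [23]. Fractional moments with an exponent close to one are borrowed from the study of disordered systems [24], [25]. The step that makes these ideas applicable to a finite particle system is Proposition 1.

## VIII. Concluding Remarks

For mixing models with bounded likelihoods and correctly modeled observations, a gossip-based particle filter can be accurate for all time without exact agreement on its weights. Under detectability, the cost in $L_1$ is a factor $\log(1/\delta)$ on the gossip error, and a bounded number of refreshed particles suffices. Exact agreement still provides lighter tails and a guarantee for every observation sequence, so it remains worthwhile on networks where it can be achieved.

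Our constants, including the threshold $4c_0$, deteriorate with $\epsilon_M$ and $\epsilon_G$, as do those in [1]. The lower bounds concern the filter of Section II and not all distributed algorithms. We have not shown that the rates on the torus are sharp, and we make no claim about systematic or inverse-CDF resampling.
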